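# An infeasible-interior-point potential-reduction algorithm that adapts to the best scaling of a sufficient linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mizuno, Kojima, and Todd showed that potential reduction from an infeasible interior point solves linear programs and monotone linear complementarity problems in $O(nL)$ iterations. We obtain a smaller bound on a larger class. Suppose that the matrix of the problem becomes a $P_*(\kappa)$-matrix when its rows are multiplied by positive numbers whose ratios are at most $R$. Given $\kappa$ and a bound $\rho$, but not the multipliers, our algorithm finds an $\epsilon$-approximate solution, or shows that no solution has $\|x\|_\infty\le\rho$, in $O(\sqrt{n(1+\kappa)}\,L+n\ln R)$ iterations. Here $L$ is a given bound on the logarithms of $n$, $1+\kappa$, $R$, $\rho$, $1/\epsilon$, and the norms of the data. Each iteration solves at most two linear systems of order $2n$. For linear programs and monotone problems the bound is $O(\sqrt nL)$, matching known bounds. For solvable problems with a sufficient matrix and rational data of length $L_0$, a variant reaches accuracy $2^{-O(L_0)}$ in $O((n^{3/2}\sqrt{1+\kappa^*}+n^2)L_0)$ iterations, where $\kappa^*$ is the infimum of the handicap over all row scalings.

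**Key words.** Potential Function, Infeasible-Interior-Point Algorithm, Linear Programming, Linear Complementarity Problem, Sufficient Matrix, Handicap.

**AMS subject classifications.** 90C33, 90C51, 90C05

## 1. Introduction

An infeasible-interior-point algorithm keeps its variables positive and satisfies the linear equations only in the limit. Mizuno, Kojima, and Todd [10] gave three such algorithms that are driven by a potential function. Each finds an approximate solution of a linear program, or of a monotone linear complementarity problem, or concludes that no solution lies within a prescribed bound. Two of them take $O(n^{2.5}L)$ iterations, and the third takes $O(nL)$. Tütüncü [13] studied another potential function for infeasible starts, and Roos [11] obtained $O(nL)$ with full Newton steps. For linear programming, the self-dual embedding of Ye, Todd, and Mizuno [17] gives $O(\sqrt nL)$, and Yang [16] reports the same bound for an arc-search method. Lee and Sidford [7] replace $n$ by the rank of the constraint matrix, up to logarithmic factors.

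Beyond the monotone case, the bounds depend on the handicap $\kappa$ of the matrix. Kojima, Megiddo, Noma, and Yoshise [4] proved the bound $O((1+\kappa)\sqrt nL)$, and a recent bound for infeasible methods is $O((1+\kappa)^2nL)$ [6]. Ma, Végh, and Vladu [8] improved the first of these to
$$O\big(\min\{\sqrt n\,(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\,(L+\ln(2+\kappa))\big).$$
Scaling the rows gives an equivalent problem, but it can change the handicap exponentially. E.-Nagy and Végh [2] therefore introduced the optimized handicap $\kappa^*$, and they search for a good scaling with the ellipsoid method. The running time they quote for their method combined with [8] is $O(n^{8.125+\omega}\sqrt{1+\kappa^*}\,L_0^2)$, where $L_0$ is the input length and $\omega$ is the matrix multiplication exponent.

In this paper the scaling is a variable of the potential function, and it is corrected during a single run. The number of iterations per digit of accuracy is $O(\sqrt{n(1+\kappa^*)})$. The work of finding the scaling is an additive term that does not depend on the accuracy.

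Let $M$ be an $n\times n$ matrix and $q\in R^n$. The problem is to find $(x,z)$ with
$$z=Mx+q,\qquad x\ge0,\quad z\ge0,\qquad x^Tz=0. \tag{1}$$
A pair $(x,z)\ge0$ is an *$\epsilon$-approximate solution* if $x^Tz\le\epsilon$ and $\|z-Mx-q\|_\infty\le\epsilon$. We write $e$ for a vector of ones, $e_i$ for a unit vector, $\circ$ for the componentwise product, $p^+$ and $p^-$ for the positive and negative parts of $p=p^+-p^-$, and $\|\cdot\|$ for the Euclidean norm. The vector $p_S$ agrees with $p$ on the index set $S$ and is zero elsewhere.

A *monotone norm* is a norm $V$ on $R^n$ such that $|a|\le|b|$ implies $V(a)\le V(b)$. We always normalize it by $V(e)=1$. Our hypothesis is that, for some monotone norm $V$ and some $\chi\ge1$,
$$V(p^-)\le\chi V(p^+)\qquad\text{whenever } p=u\circ Mu,\ u\in R^n. \tag{2}$$
If $V$ is a multiple of the $\ell_1$-norm and $\chi=1+4\kappa$, then (2) is the definition of a $P_*(\kappa)$-matrix [4]. The least such $\kappa\ge0$ is the *handicap* $\hat\kappa(M)$. It is zero for monotone problems, and it is finite exactly when $M$ is sufficient [14]. If $V(a)=d^T|a|/d^Te$ with $d>0$, then (2) says that $\mathrm{diag}(d)M$ is a $P_*(\kappa)$-matrix. The *optimized handicap* is $\kappa^*:=\inf_{d>0}\hat\kappa(\mathrm{diag}(d)M)$.

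Two numbers measure how unevenly $V$ treats the coordinates:
$$\ell:=\max_i\ln\frac1{V(e_i)},\qquad \Lambda:=\max\Big\{\sum_{i=1}^n\ln w_i:\ w>0,\ V(w)\le1\Big\}. \tag{3}$$
Since $\|a\|_\infty\le\exp(\ell)V(a)$, we have $0\le\Lambda\le n\ell$. The norm $V$ appears only in the analysis. The algorithm never evaluates it.

Fix $\rho\ge1$ and put $N:=2n$. To a pair $(x,z)$ we attach the residual $r:=z-Mx-q$ and the $N$-vectors
$$\bar x:=(x,\ r),\qquad \bar z:=(z,\ 2\rho e-x),\qquad v:=\bar x\circ\bar z.$$
Then
$$\bar z=\bar M\bar x+(q,\,2\rho e),\qquad \bar M:=\begin{pmatrix}M&I\\-I&0\end{pmatrix}. \tag{4}$$
This is the artificial problem of [4]. For weights $w\in R^N$ and a scalar $\mu$, let $t_i:=v_i/(\mu w_i)$. For a constant $\nu>0$, our potential function is
$$\psi(x,z,w,\mu):=\nu\ln\mu-\sum_{i=1}^N\ln\big(4t_i(1-t_i)\big)-\Big(2+\frac\nu N\Big)\sum_{i=1}^N\ln w_i. \tag{5}$$
We set $\psi:=+\infty$ unless $\bar x,\bar z,w,\mu$ are positive and $t<e$. Thus the iterates have a positive residual, and $\mu w_i$ is a ceiling on the $i$th product.

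Several ingredients have predecessors. Our search direction is a scaled projected gradient, as in Kojima, Megiddo, and Ye [5], in a different metric. The idea of correcting the scaling with a vector obtained from a failed interior-point step is due to E.-Nagy and Végh [2]. Our multiplicative correction is in the spirit of Chubanov's rescaling [1] and Mądry's reweighting [9].

Section 2 states Algorithm I and the main theorem, and Section 3 proves it. Section 4 bounds $\ell$ and $\Lambda$ for a nearly optimal norm. Section 5 gives a variant that needs no estimate of $\chi$. Section 6 contains examples and states the limits of the results.

## 2. A potential-reduction algorithm with variable weights

At a point where $\psi$ is finite, define
$$m_i:=\frac{t_i}{1-t_i},\qquad g_i:=m_i-1,\qquad G:=\mathrm{diag}(\bar z)^{-1}\bar M\,\mathrm{diag}(\bar x).$$
Here $g_i$ is the derivative of $-\ln(t_i(1-t_i))$ with respect to $\ln t_i$.

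Any $\xi\in R^N$ determines a direction through $(\Delta x,\Delta r):=\bar x\circ\xi$ and $\Delta z:=M\Delta x+\Delta r$. By (4), a unit step in this direction replaces $\bar x$ by $\bar x\circ(e+\xi)$ and $\bar z$ by $\bar z\circ(e+\eta)$, where $\eta:=G\xi$. With $\sigma:=\xi+\eta$, let
$$Q(\xi):=\|\xi\|^2+\|\eta\|^2+\|m\circ\sigma\|^2 .$$
The search direction minimizes $g^T\sigma+Q(\xi)/2$. It is the solution of the positive definite system
$$\big(I+G^TG+(I+G)^T\mathrm{diag}(m)^2(I+G)\big)\,\xi=-(I+G)^Tg. \tag{6}$$
Its length $\lambda:=\sqrt{Q(\xi)}$ satisfies $\lambda^2=-g^T\sigma$.

When $\lambda$ is small, the algorithm changes the weights instead of moving. For this purpose put
$$h:=\frac{\xi-\eta}2,\qquad f_i:=g_i+\Big(m_i^2+\frac12\Big)\sigma_i,\qquad J:=\{i:\ |f_i|\le2|h_i|\},$$
and consider the following system in $\hat\xi$, where $\hat\eta:=G\hat\xi$:
$$\begin{aligned}(f_i+h_i)\hat\xi_i+(f_i-h_i)\hat\eta_i&=|f_i| &&(i\notin J),\\ \hat\xi_i+\hat\eta_i&=0&&(i\in J).\end{aligned} \tag{7}$$

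**Algorithm I**

**Step 1:** Take parameters $\rho\ge1$, $\epsilon\in(0,1)$, $\nu$, $L$, and $\zeta\ge\max\{1,2\|\rho Me+q\|\}$. Start from $(x,z,w,\mu):=(\rho e,\zeta e,e,2\rho\zeta)$.

**Step 2:** Stop if $(x,z)$ is an $\epsilon$-approximate solution.

**Step 3:** Stop if $\mu\le\exp(-4L)$.

**Step 4:** If $\|g\|_1\le\nu/2$, perform Step A. Otherwise solve (6), and perform Step B if $\lambda\ge1/5$ and Step C if $\lambda<1/5$. Then return to Step 2.

- **Step A:** Replace $\mu$ by any value that lowers $\psi$ by at least $1/100$.
- **Step B:** Replace $(x,z)$ by $(x,z)+\alpha(\Delta x,\Delta z)$, with any $\alpha$ that lowers $\psi$ by at least $1/100$.
- **Step C:** Solve (7). Put $\beta:=\hat\xi_J\circ\hat\xi_J/\|\hat\xi_J\|^2$ and $\theta:=1/(4N)$, and set
$$w:=\frac{w\circ(e+\beta)}{1+\theta},\qquad \mu:=(1+\theta)\mu. \tag{8}$$

An iteration is one execution of Step 4. Lemmas 4 and 5 give explicit admissible choices for Steps A and B, so a line search is permitted but not required.

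**THEOREM 1.** *Suppose that (2) holds for a monotone norm $V$ and a constant $\chi\ge1$, and let $\ell,\Lambda$ be given by (3). Let*
$$\nu\ge6\sqrt{n\chi},\qquad L\ge\max\{\ell,\ \ln\nu,\ \ln(2\rho\zeta),\ \ln(1/\epsilon)\}.$$
*Then every iteration of Algorithm I can be carried out and lowers $\psi$ by at least $1/100$. The algorithm stops after at most*
$$700\,\nu L+400\,\Lambda$$
*iterations, of which at most $5\Lambda$ use Step C. A stop in Step 2 gives an $\epsilon$-approximate solution. A stop in Step 3 proves that (1) has no solution with $\|x\|_\infty\le\rho$.*

**COROLLARY 2.** *Suppose that $\mathrm{diag}(d)M$ is a $P_*(\kappa)$-matrix for some $d>0$ with $\max_id_i\le R\min_id_i$. Take $\nu:=6\sqrt{n(1+4\kappa)}$ and $L\ge\max\{\ln(nR),\ln\nu,\ln(2\rho\zeta),\ln(1/\epsilon)\}$. Then Algorithm I reaches one of the two conclusions of Theorem 1 in*
$$O\big(\sqrt{n(1+\kappa)}\,L+n\ln R\big)$$
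*iterations. For monotone problems the bound is $O(\sqrt nL)$.*

*Proof:* Use $V(a)=d^T|a|/d^Te$. Then $\ell\le\ln(nR)$. The maximum defining $\Lambda$ is attained at $w_i=d^Te/(nd_i)\le R$, so $\Lambda\le n\ln R$. For monotone problems take $\kappa=0$ and $R=1$. □

Linear programs are included. Consider $\min\{c^Tx: Ax=b,\ x\ge0\}$ with $n$ variables, dual slack $z$, and $A$ of full row rank. Choose a basis $B$ with complement $B'$, and put $H:=A_B^{-1}A_{B'}$. The primal and dual equations become
$$z_{B'}=c_{B'}-H^Tc_B+H^Tz_B,\qquad x_B=A_B^{-1}b-Hx_{B'},$$
where the subscripts now denote subvectors. Hence the optimality conditions form a problem (1) of order $n$ in the variables $(x_{B'},z_B)$, with a skew-symmetric matrix. A stop in Step 3 excludes optimal pairs with $\|(x,z)\|_\infty\le\rho$. This is the conclusion of Theorems 1, 6, and 9 of [10].

## 3. Analysis of Algorithm I

Throughout this section we assume (2) and $\nu\ge6\sqrt n$, so that $\sqrt N\le\nu/4$. The stronger assumption $\nu\ge6\sqrt{n\chi}$ is used only where it is stated. We need the inequality
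$$-\ln(1+y)\le-y+\frac{y^2}{2(1-\tau)}\qquad(|y|\le\tau<1). \tag{9}$$

We first transfer (2) to $\bar M$. For $a',a''\in R^n$ let $\bar V(a',a''):=V(|a'|+|a''|)/2$. This is a monotone norm on $R^N$.

**LEMMA 3.** *(i) If $\bar p=\bar u\circ\bar M\bar u$, then $\bar V(\bar p^-)\le2\chi\bar V(\bar p^+)$.*

*(ii) If $w>0$ and $\bar V(w)\le1$, then $\sum_{i=1}^N\ln w_i\le2\Lambda$.*

*Proof:* Write $\bar u=(u,y)$ and $p:=u\circ Mu$. Then $\bar p=(p+u\circ y,\ -u\circ y)$. Let $a$ be the sum of the two halves of $\bar p^+$, and $b$ the sum of the two halves of $\bar p^-$. Since $a-b=p$, we have $p^+\le a$ and $b\le a+p^-$. Hence
$$V(b)\le V(a)+\chi V(p^+)\le2\chi V(a),$$
which is (i). For (ii), use $\ln w_i+\ln w_{n+i}\le2\ln((w_i+w_{n+i})/2)$ and (3). □

The next two lemmas justify Steps A and B.

**LEMMA 4.** *If $\|g\|_1\le\nu/2$, then dividing $\mu$ by $1+1/(4\nu)$ lowers $\psi$ by at least $1/16$.*

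*Proof:* Let $\tau:=1/(4\nu)$. We have $e^Tm\le N+\nu/2$ and $\|m\|\le\sqrt N+\nu/2\le\nu$, so $\tau m_i\le1/4$. The step multiplies $t_i$ by $1+\tau$ and $1-t_i$ by $1-\tau m_i$. By (9) and $\ln(1+\tau)\ge\tau-\tau^2/2$, the change in $\psi$ is
$$\begin{aligned}-(\nu+N)\ln(1+\tau)-\sum_i\ln(1-\tau m_i)&\le-\frac{\nu\tau}2+\Big(\frac{\nu+N}2+\frac23\nu^2\Big)\tau^2\\&\le-\frac{\nu\tau}2+\nu^2\tau^2=-\frac1{16}.\end{aligned}$$
The second inequality uses $\nu+N\le\nu^2/6+\nu^2/16$. □

**LEMMA 5.** *If the solution of (6) has $\lambda\ge1/5$, then the step size $\alpha=1/(10\lambda)$ lowers $\psi$ by at least $1/100$.*

*Proof:* Consider first a unit step along any $\xi$ with $Q(\xi)\le1/25$. Then $|\xi_i|$, $|\eta_i|$, and $|m_i\sigma_i|$ are at most $1/5$, and $|\sigma_i|\le2/5$. The new value of $t_i$ is
$$t_i'=t_i(1+\xi_i)(1+\eta_i)\le t_i(1+\sigma_i+\sigma_i^2/4).$$
Put $y_i:=m_i(\sigma_i+\sigma_i^2/4)$. Then $|y_i|\le1.1|m_i\sigma_i|\le0.22$ and $1-t_i'\ge(1-t_i)(1-y_i)>0$, so $\psi$ stays finite. By (9), the $i$th barrier term changes by at most
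$$-\ln(1+\xi_i)-\ln(1+\eta_i)-\ln(1-y_i)\le g_i\sigma_i+\tfrac58(\xi_i^2+\eta_i^2)+\tfrac14m_i\sigma_i^2+0.78\,m_i^2\sigma_i^2 .$$
Moreover,
$$\tfrac14m_i\sigma_i^2\le\tfrac18(1+m_i^2)\sigma_i^2\le\tfrac14(\xi_i^2+\eta_i^2)+\tfrac18m_i^2\sigma_i^2.$$
Summing over $i$, we see that $\psi$ changes by at most $g^T\sigma+Q(\xi)$.

Now apply this to $\alpha$ times the solution of (6), for which $Q=1/100$. The change is at most $-\lambda/10+1/100\le-1/100$. □

The central lemma concerns a short search direction. In that case (7) produces a vector whose products $\hat\xi_i\hat\eta_i$ are all bounded above by a constant, while the negative ones have a sum of order $\nu^2$ or more in absolute value. The proof passes from a vector associated with $G^T$ to one associated with $G$. This is related to the invariance of the handicap under transposition [15], but it controls each positive product separately.

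**LEMMA 6.** *Suppose that $\|g\|_1>\nu/2$ and $\lambda<1/5$. Then (7) has a unique solution, and*

- *(i) $\hat\xi_i\hat\eta_i\le1/3$ for $i\notin J$;*
- *(ii) $\hat\xi_i\hat\eta_i=-\hat\xi_i^2$ and $t_i>1/3$ for $i\in J$;*
- *(iii) $\|\hat\xi_J\|^2\ge\nu^2/2$.*

*Proof:* For any $\hat\xi$, the vector $\bar u:=\bar x\circ\hat\xi$ satisfies
$$\bar u\circ\bar M\bar u=v\circ\hat\xi\circ\hat\eta. \tag{10}$$
In each equation of (7), the coefficients of $\hat\xi_i$ and $\hat\eta_i$ are nonzero and have the same sign. A solution of the homogeneous system therefore has $\hat\xi_i\hat\eta_i\le0$, with equality only if $\hat\xi_i=0$. By (10) and Lemma 3(i), it is zero. So (7) is nonsingular.

For $i\notin J$, squaring the equation gives $4(f_i^2-h_i^2)\hat\xi_i\hat\eta_i\le f_i^2$. Since $h_i^2<f_i^2/4$, we obtain (i).

Next, $\xi_i^2+\eta_i^2=2h_i^2+\sigma_i^2/2$, and so
$$\lambda^2=2\|h\|^2+\sum_i\big(m_i^2+\tfrac12\big)\sigma_i^2. \tag{11}$$
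If $t_i\le1/3$, then $m_i\le1/2$ and $|g_i|\ge1/2$. By (11),
$$|f_i|\ge\tfrac12-\sqrt{\tfrac34}\,\lambda>0.32>\sqrt2\,\lambda\ge2|h_i|,$$
so $i\notin J$. Together with (7), this proves (ii).

For (iii), let $F:=\sum_{i\notin J}|f_i|$. The Cauchy–Schwarz inequality, (11), and $\|m\|\le\sqrt N+\|g\|_1$ give
$$\|f-g\|_1\le\lambda\Big(\sum_i\big(m_i^2+\tfrac12\big)\Big)^{1/2}\le\lambda\big(\|g\|_1+\sqrt N+\sqrt{N/2}\big)$$
and
$$\sum_{i\in J}|f_i|\le2\|h\|_1\le\lambda\sqrt{2N}.$$
Consequently
$$F\ge(1-\lambda)\|g\|_1-3.2\,\lambda\sqrt N\ge0.4\,\nu-0.16\,\nu=0.24\,\nu. \tag{12}$$
We have $f+h=g+m\circ m\circ\sigma+\xi$ and $f-h=g+m\circ m\circ\sigma+\eta$. Equation (6) can thus be written as
$$(f+h)+G^T(f-h)=0.$$
Take the inner product with $\hat\xi$ and use (7):
$$0=(f+h)^T\hat\xi+(f-h)^T\hat\eta=F+2\sum_{i\in J}h_i\hat\xi_i .$$
Hence $F\le2\|h\|\,\|\hat\xi_J\|\le(\sqrt2/5)\|\hat\xi_J\|$. With (12), this gives $\|\hat\xi_J\|^2\ge0.72\,\nu^2$. □

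We can now show that Step C lowers the potential and keeps $w$ in the unit ball of the unknown norm.

**LEMMA 7.** *Step C lowers $\psi$ by at least $0.19$ and raises $\sum_i\ln w_i$ by at least $0.44$. If $\nu\ge6\sqrt{n\chi}$, it preserves the inequality $\bar V(w)\le1$.*

*Proof:* By Lemma 6(iii), $\beta$ is well defined. Since $\beta\ge0$ and $e^T\beta=1$, we have $s:=\sum_i\ln(1+\beta_i)\ge\ln2$. The sum $\sum_i\ln w_i$ increases by
$$s-N\ln(1+\theta)\ge\ln2-1/4>0.44.$$
The update (8) divides $t_i$ by $1+\beta_i$, so the barrier sum in (5) increases by at most $s$. The change in $\psi$ is therefore at most
$$\nu\theta+s-\Big(2+\frac\nu N\Big)(s-N\theta)=\Big(1+\frac\nu N\Big)\Big(\frac12-s\Big)<-0.19 .$$

For the last assertion, let $\bar p$ be the vector in (10), so that $\bar p_i=\mu w_it_i\hat\xi_i\hat\eta_i$. Parts (i) and (ii) of Lemma 6, with $t<e$, give
$$\bar p^+\le\frac\mu3\,w,\qquad w\circ\beta\le\frac{3\,\bar p^-}{\mu\|\hat\xi_J\|^2}.$$
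Suppose that $\bar V(w)\le1$. By Lemmas 3(i) and 6(iii),
$$\bar V(w\circ\beta)\le\frac{2\chi}{\|\hat\xi_J\|^2}\le\frac{4\chi}{\nu^2}\le\frac1{9n}<\theta .$$
Thus $\bar V(w+w\circ\beta)\le1+\theta$, as required. □

The last lemma shows that a small $\mu$ forces a small residual, provided that a bounded solution exists.

**LEMMA 8.** *Suppose that $\psi$ is finite and $\bar V(w)\le1$. Then $x^Tz\le2n\exp(\ell)\mu$. If (1) has a solution $(x^*,z^*)$ with $\|x^*\|_\infty\le\rho$, then also $\|r\|_\infty\le4\chi\exp(\ell)\mu$.*

*Proof:* Put $a:=x\circ z+r\circ(2\rho e-x)$. Since $v\le\mu w$, we have $V(a)=2\bar V(v)\le2\mu$. This gives the first bound.

Let $u:=x-x^*$ and $p:=u\circ Mu$. From $Mu=z-z^*-r$ we obtain
$$p=(x-x^*)\circ(z-z^*)+r\circ(2\rho e-x)-r\circ(2\rho e-x^*)\le a-\rho r .$$
Hence $p^+\le a$ and $\rho r\le a+p^-$. By (2), $\rho V(r)\le(1+\chi)V(a)\le4\chi\mu$. Since $\rho\ge1$, the second bound follows. □

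*Proof of Theorem 1:* Let $y:=(\rho Me+q)/\zeta$, so that $\|y\|\le1/2$. Initially $t_i=1/2$ and $t_{n+i}=(1-y_i)/2$ for $i\le n$. The initial potential is therefore
$$\nu\ln(2\rho\zeta)-\sum_{i=1}^n\ln(1-y_i^2)\le\nu L+1 .$$
By Lemmas 4–7, each iteration can be performed and lowers $\psi$ by at least $1/100$.

Initially $\bar V(w)=1$, so Lemma 7 gives $\bar V(w)\le1$ throughout. By Lemma 3(ii), $\sum_i\ln w_i\le2\Lambda$. This sum starts at zero and changes only in Step C, which is thus used at most $2\Lambda/0.44\le5\Lambda$ times.

The barrier sum in (5) is nonnegative, and $\Lambda/n\le\ell\le L$. At any iterate that passes Step 3, we therefore have
$$\psi\ge-4\nu L-\Big(2+\frac\nu N\Big)2\Lambda\ge-5\nu L-4\Lambda .$$
So there are at most $100(6\nu L+4\Lambda+1)+1\le700\nu L+400\Lambda$ iterations.

Finally, suppose that $\mu\le\exp(-4L)$ and that a solution with $\|x^*\|_\infty\le\rho$ exists. Both $2n$ and $4\chi$ are at most $\nu^2\le\exp(2L)$. Lemma 8 then bounds $x^Tz$ and $\|r\|_\infty$ by $\exp(-L)\le\epsilon$. In this case the algorithm stops in Step 2 and does not reach Step 3. □

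## 4. A bound in terms of the optimized handicap

The infimum defining $\kappa^*$ may be approached only by scalings with very large ratios $R$. We show that, at the price of a factor 4 in $\chi$, any monotone norm can be replaced by one with controlled $\ell$ and $\Lambda$. A related bound for row scalings, which loses a factor $O(n^2)$ in the handicap, appears in [2, Section 5]. Put
$$K:=\ln\big(n^2(1+4\hat\kappa(M))\big).$$

**THEOREM 9.** *Let $M$ be sufficient. If (2) holds for some monotone norm with constant $\chi\ge1$, then it holds with constant $4\chi$ for a monotone norm with $\ell\le nK$ and $\Lambda\le n^2K$.*

*Consequently, with $\nu:=24\sqrt{n(1+\kappa^*)}$ and $L\ge\max\{nK,\ln\nu,\ln(2\rho\zeta),\ln(1/\epsilon)\}$, Algorithm I reaches one of the two conclusions of Theorem 1 in*
$$O\big(\sqrt{n(1+\kappa^*)}\,L+n^2K\big)$$
*iterations.*

Let $\chi_\infty:=n(1+4\hat\kappa(M))$. Then (2) holds for the $\ell_\infty$-norm with constant $\chi_\infty$. The following lemma lets us use $V$ on one set of coordinates and the $\ell_\infty$-norm on the others.

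**LEMMA 10.** *Let $V$ and $\chi$ satisfy (2), and let $S$ be an index set with complement $T$. Every $p=u\circ Mu$ satisfies*
$$V(p^-_S)\le2\chi V(p^+_S)+2\chi_\infty\|p^+_T\|_\infty V(e_S).$$

*Proof:* For a positive diagonal matrix $D$, the matrix $M+D$ is nonsingular. Indeed, $Mu=-Du$ gives $(u\circ Mu)^+=0$, and then (2) gives $u=0$.

Adding $\tau I$ to $M$, with $\tau>0$, can only increase $u\circ Mu$. It therefore preserves (2) for both norms. The matrix $M+\tau I$ has no zero row, so the vectors $u$ for which all the products are nonzero are dense. By continuity, we may assume that no component of $p$ vanishes.

Let $y:=Mu$. Define $u'$ by the nonsingular system
$$|y_i|u_i'+|u_i|(Mu')_i=\begin{cases}|y_i|u_i+|u_i|y_i,&i\in S,\\0,&i\in T.\end{cases}$$
Then $u'':=u-u'$ solves the same system with $S$ and $T$ exchanged. Put $p':=u'\circ Mu'$ and $p'':=u''\circ Mu''$.

The number $|y_i|u_i+|u_i|y_i$ equals $\pm2p_i$ if $p_i>0$, and it is zero if $p_i<0$. The square of the left-hand side above is at least $4|p_i|p_i'$. Hence $(p')^+\le p_S^+$, and likewise $(p'')^+\le p^+_T$.

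If $p_i<0$, then $p_i,p_i',p_i''$ equal $-|y_i/u_i|$ times $u_i^2,(u_i')^2,(u_i'')^2$, respectively. It follows that $p^-\le2(p')^-+2(p'')^-$, and so
$$V(p^-_S)\le2V\big((p')^-\big)+2\|(p'')^-\|_\infty V(e_S).$$
Apply (2) to $p'$ in the norm $V$, and to $p''$ in the $\ell_\infty$-norm. □

*Proof of Theorem 9:* We construct an invariant unit ball, as is done for the joint spectral radius [12]. Call a set $C\subseteq R^n_+$ *stable* if it has the following properties:

- it is convex and contains $e$;
- if $0\le a\le w$ and $w\in C$, then $a\in C$;
- if $p=u\circ Mu$ and $p^+\in C$, then $p^-/(4\chi)\in C$.

The set $\{w\ge0:V(w)\le1\}$ is stable. Let $C$ be the intersection of all stable sets. It is stable and bounded, and $V'(a):=\inf\{\tau>0:|a|\in\tau C\}$ is a monotone norm with $V'(e)=1$. Positive multiples of $u\circ Mu$ have the same form, so the third property gives (2) for $V'$ with constant $4\chi$.

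Let $k_i:=\sup_{w\in C}w_i=1/V'(e_i)$, and number the coordinates so that $1\le k_1\le\dots\le k_n$. Put $k_0:=1$. Fix $j\ge1$, and let
$$S:=\{j,\dots,n\},\qquad s:=\sup_{w\in C}V(w_S),\qquad s':=\max\Big\{V(e_S),\ \frac s2+\frac{\chi_\infty k_{j-1}}2V(e_S)\Big\}.$$
By Lemma 10 and $\chi\ge1$, the set $\{w\in C:V(w_S)\le s'\}$ is stable. It therefore equals $C$. Hence $s\le s'$, which implies $s\le\chi_\infty k_{j-1}V(e_S)$.

On the other hand, $k_jV(e_i)\le s$ for each $i\in S$. Summing gives $k_jV(e_S)\le ns$. We conclude that $k_j\le n\chi_\infty k_{j-1}$. Thus $\ln k_n\le n\ln(n\chi_\infty)=nK$, so $V'$ has $\ell\le nK$ and $\Lambda\le n^2K$.

For the second assertion, choose a row scaling with handicap at most $\kappa^*+1/4$. It gives (2) with $\chi=2+4\kappa^*$. Since $4\chi\le16(1+\kappa^*)$, Theorem 1 applies to $V'$. □

## 5. A variant that needs no estimate of the handicap

Algorithm I depends on $\chi$ only through $\nu$ and the requirement $L\ge\ln\nu$. When a solution is known to exist within the bound $\rho$, we can find a suitable $\nu$ by doubling.

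**Algorithm II**

**Step 1:** Take $\rho,\epsilon,\zeta$ as in Algorithm I, and $L\ge\max\{\ln(2n),\ln(2\rho\zeta),\ln(1/\epsilon)\}$. Put $\nu:=6\sqrt n$.

**Step 2:** Let $L':=\max\{L,\ln\nu\}$. Run Algorithm I with $\nu$ and $L'$ for at most $1100\,\nu L'$ iterations.

**Step 3:** Stop if the run produced an $\epsilon$-approximate solution. Otherwise double $\nu$ and return to Step 2.

**THEOREM 11.** *Suppose that (1) has a solution with $\|x\|_\infty\le\rho$. For every pair $V,\chi$ that satisfies (2) and has $\ell\le L$, Algorithm II finds an $\epsilon$-approximate solution after a total of*
$$O\big(\sqrt{n\chi}\,(L+\ln\chi)+\Lambda\big)$$
*iterations of Algorithm I.*

*Proof:* Every run is well defined, because Lemmas 4–6 require only $\nu\ge6\sqrt n$. By Theorem 1, a run succeeds once $\nu\ge\bar\nu:=\max\{6\sqrt{n\chi},\Lambda/L\}$. The iteration limits at least double from one run to the next, so their sum is $O(\bar\nu(L+\ln\bar\nu))$.

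If $\bar\nu=6\sqrt{n\chi}$, this sum is $O(\sqrt{n\chi}(L+\ln\chi))$. Otherwise $\bar\nu=\Lambda/L\le n$, and the sum is $O(\Lambda)$. □

**COROLLARY 12.** *Let $M$ be sufficient, let $(M,q)$ be rational with encoding length $L_0$, and suppose that (1) is solvable. Let $\ln(1/\epsilon)=O(L_0)$. With parameters depending only on $n$, $L_0$, and $\epsilon$, Algorithm II finds an $\epsilon$-approximate solution in*
$$O\big((n^{3/2}\sqrt{1+\kappa^*}+n^2)\,L_0\big)$$
*iterations.*

*Proof:* A solvable problem has a basic solution, so by Cramer's rule we may take $\rho$ and $\zeta$ of size $2^{O(L_0)}$. Theorem 1.2 of [2] states that a rational matrix with finite handicap and encoding length at most $L_0$ has $\hat\kappa(M)\le2^{O(L_0)}$. Hence $K=O(L_0)$ and $\ln(1+\kappa^*)=O(L_0)$.

Take $L$ to be a sufficiently large constant multiple of $nL_0$. Apply Theorem 11 to the norm supplied by Theorem 9, which has $\chi\le16(1+\kappa^*)$, $\ell\le L$, and $\Lambda=O(n^2L_0)$. □

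## 6. Concluding remarks

We close with a comparison of bounds, two examples, and the limits of our results.

**(A) Comparison with earlier bounds.**

For linear programs and monotone problems, Corollary 2 gains a factor $\sqrt n$ over the best bound in [10]. It does not improve on [17] or [7] for linear programming. The gain over the other cited work is for nonmonotone problems.

Even with $R=1$, Corollary 2 improves the bound of [8] by the factor $\min\{\sqrt{1+\kappa},n^{5/8}\}$. Theorem 9 then replaces the handicap by $\kappa^*$, and the handicap of $M$ itself enters only through its logarithm. If a linear system costs $O(n^\omega)$ operations, Corollary 12 gives
$$O\big((n^{3/2}\sqrt{1+\kappa^*}+n^2)\,n^\omega L_0\big)$$
operations, against $O(n^{8.125+\omega}\sqrt{1+\kappa^*}L_0^2)$ in [2].

**(B) An example where scaling matters.**

Let $M$ be lower triangular, with $1$ on the diagonal and $-1$ below it. Its handicap is $2^{2n-8}-1/4$ for $n\ge4$, while the scaling $d_i=4^{-i}$ makes it monotone; see [2]. Bounds in terms of $\sqrt{1+\hat\kappa(M)}$ are therefore exponential. Algorithm I, with $\nu=6\sqrt n$ as for a monotone problem, takes $O(\sqrt nL+n^2)$ iterations, where $L$ is as in Corollary 2 with $R=4^n$.

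**(C) An example where another norm is useful.**

Discounted turn-based stochastic games with two actions per state lead to matrices
$$M=E(I-\gamma P_1)(I-\gamma P_2)^{-1}E,$$
where $P_1,P_2$ are stochastic, $E$ is diagonal with entries $\pm1$, and $0<\gamma<1$; see [3]. Writing $u=E(I-\gamma P_2)y$, we get
$$u\circ Mu=\big((I-\gamma P_1)y\big)\circ\big((I-\gamma P_2)y\big).$$
Every component has absolute value at most $(1+\gamma)^2\|y\|_\infty^2$. At an index maximizing $|y_i|$, the component is at least $(1-\gamma)^2\|y\|_\infty^2$.

Thus (2) holds for the $\ell_\infty$-norm with $\chi=(1+\gamma)^2/(1-\gamma)^2$ and $\ell=\Lambda=0$. Theorem 1 gives $O(\sqrt nL/(1-\gamma))$ iterations, where the interior-point bound in [8] is $O(n^{1.625}L/(1-\gamma))$. We claim no advantage over algorithms designed for these games.

**(D) Limits of the results.**

Our algorithms differ from those of [10], and we do not sharpen the analysis of those algorithms themselves. There, all components of the residual shrink by a common factor. Here they are controlled separately, which amounts to working in the feasible region of the artificial problem (4). As in [10], the conclusion that no solution exists refers to a prescribed bound $\rho$.

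We count iterations in exact arithmetic and compute approximate solutions. The algorithms of [2] and [8] also return exact solutions, and we have not treated rounding or bit lengths. Finally, $\kappa^*$ can be exponential in the input length [2, Proposition 1.6], so our results do not give a polynomial-time algorithm for all sufficient matrices.
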